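# Dynamic Watermarking Under Stationary Disturbances: The Role of the Zero-Entropy Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking defends a control loop against malicious sensors by adding a private excitation to the input. It relies on the sensors being unable to tell this excitation from the disturbance. We determine when the defense works for an arbitrary stationary ergodic disturbance of known law and finite variance. The plant is linear and fully observed, its input matrix has full row rank, the sensors are causal, and the tests are long-run time averages.

For a white Gaussian watermark, we find the largest distortion power that can pass the tests. It does not depend on the strength of the watermark. It vanishes exactly when the conditional mean of the disturbance, given its zero-entropy (Pinsker) σ-field, is a function of the centered conditional law. In particular, an arbitrarily weak white watermark secures every disturbance of completely positive entropy, including long-memory and chaotic examples. We also consider all stationary ergodic watermarks for scalar weakly mixing disturbances. The power needed to exclude an attack that succeeds with probability one is, in the worst case, exactly the power of the disturbance.

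## I. Introduction

A networked controller knows its plant only through the reports of its sensors. If these are compromised, it can be shown a plausible record that has little to do with the physical system. Satchidanandan and Kumar [1] showed that an honest actuator can prevent this. It injects a private random signal, the watermark, and tests the statistics of the reports. Sensors that pass can add only a signal of zero power to the disturbance.

The explanation offered in [1] is that the sensors see the watermark and the disturbance only through their sum. To keep the two inseparable, the watermark is made to resemble the disturbance. For colored Gaussian noise it is given the same spectral shape, which is described there as an internal model principle. For non-Gaussian i.i.d. noise it is given the same law, and the resulting factor √2 in standard deviation is suggested as the price of security.

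Physical disturbances may have long memory, contain a periodic hum, or be produced by deterministic dynamics. A sensor can study such a disturbance for as long as it likes. *Which part of a stationary disturbance can it learn to remove and replace?*

We answer this question for the fully observed, fully actuated plant of [1] and for time-average tests. To each stationary ergodic disturbance $w$ of finite variance we attach a number $D(w)$, defined through its Pinsker σ-field, and prove the following.

1. With a white Gaussian watermark of any positive definite covariance, no causal attack passes the tests with distortion power above $D(w)$ (Theorem 1). Finitely many tests achieve $D(w)+\varepsilon$ (Theorem 4).
2. A causal attack attains $D(w)$. It also does so against a larger class of watermarks, which includes every Gaussian one with a spectral density (Theorem 2).
3. For scalar weakly mixing disturbances and stationary ergodic watermarks, √2 is the exact worst-case price of denying the sensor a sure success (Theorem 3).

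The criterion differs from predictability of the disturbance. The chaotic signal $w_{t+1}=2w_t^2-1$ is determined by its last value, yet has $D(w)=0$. A sinusoid in white noise has $D(w)>0$. If the same sinusoid also modulates the noise level, however slightly, then $D(w)=0$ again.

Section II reviews prior work, and Section III formulates the problem. Section IV defines $D(w)$. Sections V and VI prove the guarantee and construct the attack. Section VII treats the price of general watermarks, Section VIII reduces the tests to finitely many, and Section IX concludes. Notation is collected in the Addendum.

## II. Prior Work

Mo and Sinopoli [2] introduced private excitation against replay attacks. The guarantee against arbitrary attacks is due to [1], which treats finite-dimensional linear Gaussian models and scalar i.i.d. noise. The closest later work is [3]. It treats arbitrarily distributed i.i.d. noise, shows that an ill-chosen watermark can lose the guarantee, and characterizes the watermarks for which its tests succeed.

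Hespanhol et al. [4] treat general linear systems under a specified attack model, and accommodate a persistent disturbance by adding it to the system dynamics. Uncertain covariances are studied in [5]. An attack that isolates the watermark by simulating the remaining signal is described in [6]. We know of no earlier characterization of the dependent disturbances for which the guarantee holds, nor of a formula for the distortion when it fails.

In ergodic theory, Furstenberg [7] showed that a zero-entropy signal can be recovered exactly from its sum with i.i.d. noise; see also [8], [9]. Our attack starts from this idea, and Lemma 1(i) is a variant of it. The guarantee needs a different argument. A sensor can estimate the *whole* disturbance very accurately when the watermark is weak, and we must show that this does not help it.

Three other classical ideas are used. The first is that equivalent experiments preserve posteriors, as in Blackwell [10]. The second is the information-theoretic treatment of the remote past, in the manner of Pinsker [11]. The third is the symmetrization argument for arbitrarily varying channels [12], where a threshold at equal powers also occurs.

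## III. Problem Formulation

Consider the plant

$$x_t=Ax_{t-1}+Bu_{t-1}+w_t,\qquad t\ge1,$$

where $x_t\in\mathbb R^n$ and $\operatorname{rank}B=n$. The disturbance $w=(w_t)_{t\in\mathbb Z}$ is stationary and ergodic, with mean zero and power $\sigma_w^2=E\|w_0\|^2<\infty$. Its law is public.

The sensors observe $x_t$ and report $z_t$. All of them may be malicious, and they may collude. An honest actuator node applies

$$u_{t-1}=g_{t-1}(z_0^{t-1})+B^+e_t.$$

Here $g$ is a public policy and $B^+$ is a right inverse of $B$. Thus the watermark $e_t\in\mathbb R^n$ is indexed and measured as it enters the state. It is stationary and independent of $w$, with mean zero and finite power $\sigma_e^2$. Its law is public and its values are private. We call it *white Gaussian* if it is i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

The sensors and the actuator can compute, respectively,

$$s_t:=x_t-Ax_{t-1}-Bg_{t-1}(z_0^{t-1})=w_t+e_t,\qquad r_t:=z_t-Az_{t-1}-Bu_{t-1}.$$

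Put $v_t:=r_t-w_t$. Following [1], the *additive distortion power* is

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|v_t\|^2 .$$

Let $R$ collect $x_0$ and the sensors' private randomness. We assume that $R$ is independent of $(e,w)$. An *attack* chooses $z_t$ as a measurable function of $(x_0^t,R)$. Since $v_t=z_t-Az_{t-1}-Bg_{t-1}(z_0^{t-1})-s_t$, this amounts to choosing

$$v_t=\psi_t(s_1^t,R)\tag{1}$$

with arbitrary measurable maps $\psi_t$.

The actuator performs the following tests.

1) **Actuator Test 1:** Check that
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\|r_t\|^2=\sigma_w^2 .$$

2) **Actuator Test 2:** For every $k$ and every bounded continuous $f$, check that
$$\lim_{T\to\infty}\frac1T\sum_{t=k}^T f(e_{t-k+1}^t,r_{t-k+1}^t)=Ef(e_1^k,w_1^k).$$

Test 2 says that the empirical laws of $(e,r)$ converge weakly to the law of $(e,w)$. It suffices to check a countable convergence-determining family $f_1,f_2,\dots$. Honest sensors pass both tests almost surely whenever $(e,w)$ is ergodic, as it is in all our theorems.

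By uniform integrability, the two tests also fix the time average of every continuous block function of at most quadratic growth. They therefore contain the variance and correlation tests that [1] uses for this plant.

## IV. The Zero-Entropy Part of a Disturbance

Let $Y$ be a stationary process. Its *Pinsker σ-field* $\mathcal P(Y)$ consists of the events in $\sigma(Y)$ whose shifted indicators form a process of zero entropy rate. We say that $Y$ has *zero entropy* if $\mathcal P(Y)=\sigma(Y)$. We say that it has *completely positive entropy*, or is a *K-process*, if $\mathcal P(Y)$ is trivial. K-processes are mixing, and every stationary function of an i.i.d. sequence is one.

The *remote past* of $Y$ is $\mathcal T(Y)=\bigcap_N\sigma(Y_{\le -N})$. We use three classical facts; see [13], [14, Ch. 18] and [15].

- **(E1)** If $Y$ and $Z$ are independent, then $\mathcal P(Y,Z)=\mathcal P(Y)\vee\mathcal P(Z)$.
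- **(E2)** If $X$ is a stationary function of an ergodic process $Y$, then $\operatorname{Law}(X\mid\mathcal P(Y))=\operatorname{Law}(X\mid\mathcal P(X))$.
- **(E3)** $\mathcal P(Y)\subset\mathcal T(Y)$.

For real-valued processes, the inclusion in (E3) can be strict.

Define

$$\lambda=\operatorname{Law}(w\mid\mathcal P(w)),\qquad m_t=E[w_t\mid\mathcal P(w)],\qquad \kappa=\lambda-m .$$

Thus $\lambda$ is a random probability measure on sequences, $m$ is its *location*, and $\kappa$ is its *shape*. Shifting $w$ shifts all three.

**Definition.** The *forgeable power* of $w$ is

$$D(w)=\max E\|m_0-m_0'\|^2.\tag{2}$$

The maximum is over the shift-invariant laws of $(\kappa,m,m')$ under which both $(\kappa,m)$ and $(\kappa,m')$ have the law of the shape and location of $w$.

These laws form a weakly compact set on which the integrand is uniformly integrable, so the maximum is attained. With $V=E\|m_0-E[m_0\mid\kappa]\|^2$, we have

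$$2V\le D(w)\le4V.\tag{3}$$

The lower bound comes from taking $m$ and $m'$ conditionally independent given $\kappa$. The upper bound is the triangle inequality in $L^2$. Hence $D(w)=0$ exactly when $m$ is a function of $\kappa$.

The first lemma shows that $\lambda$ can be learned through added noise, and that under white Gaussian noise nothing else survives from the remote past.

**Lemma 1.** *Let $\xi$ be a K-process in $\mathbb R^n$ with law $\gamma$, independent of $w$. Suppose each of its finite-dimensional characteristic functions is nonzero on a dense set. Put $X=w+\xi$.*

*(i) $\lambda$ is $\mathcal T(X)$-measurable.*

*(ii) If $\xi$ is white Gaussian, then $\operatorname{Law}(X\mid\mathcal T(X))=\lambda*\gamma$.*

*Proof.* By (E1), $\mathcal P(w,\xi)=\mathcal P(w)$. Given this σ-field, $w$ and $\xi$ are independent with laws $\lambda$ and $\gamma$. So (E2) gives

$$\operatorname{Law}(X\mid\mathcal P(X))=\lambda*\gamma.\tag{4}$$

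Divide the finite-dimensional characteristic functions by those of $\gamma$, on countable dense sets where the latter do not vanish. By continuity, this recovers $\lambda$. Thus $\lambda$ is $\mathcal P(X)$-measurable, and (E3) gives (i).

For (ii), by (4) and (E3), it suffices to show that $\mathcal T(X)\subset\mathcal P(X)$. Data processing and the finite variance of $w_0$ give

$$c:=I(X_0;X_{<0})\le I(X_0;w_0)<\infty .$$

The numbers $c_j=I(X_0;X_{-j}^{-1})$, with $c_0=0$, increase to $c$. By the chain rule and stationarity,

$$I(X_{\le0};X_1^N)=\sum_{j=0}^{N-1}(c-c_j)=o(N).$$

Let $(\alpha_t)$ be the shifted indicators of an event in $\mathcal T(X)$. Given $\varepsilon>0$, choose $L$ with $H(\alpha_0\mid X_{-L}^L)\le\varepsilon$. Every $\alpha_t$ is a function of $X_{\le-L}$, so

$$H(\alpha_1^N)\le I(X_{\le-L};X_{1-L}^{N+L})+H(\alpha_1^N\mid X_{1-L}^{N+L})\le o(N)+N\varepsilon .$$

Hence $(\alpha_t)$ has zero entropy rate. ∎

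## V. Active Defense Under Stationary Disturbances: The Guarantee

**Theorem 1.** *Let the watermark be white Gaussian. For every attack, almost surely on the event that Tests 1 and 2 are passed,*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|v_t\|^2\le D(w).$$

We will show that sensors which pass can only translate the forecast distribution of the disturbance. The translation is $v$, whatever the forecast horizon. Letting the horizon grow then confines $v$ to the remote past.

For Lemma 1(ii) to apply, the forecast must be based on a noisy past. We therefore split the watermark in two, for the purposes of the proof only. Let $\zeta$ be a copy of $e$ independent of $(e,w,R)$, and set

$$\xi=\tfrac12(e+\zeta),\qquad\eta=\tfrac12(e-\zeta),\qquad X=w+\xi,\qquad X'=r+\xi .$$

The processes $\xi$ and $\eta$ are independent and white Gaussian. We have $s=X+\eta$, and we put $s'=X'+\eta=s+v$.

Fix a Borel version $\mu_k(\cdot\mid X_{\le0})$ of the conditional law of $X_1^k$ given $X_{\le0}$. Let $p>0$ be the density of $\eta_1^k$. By Bayes' rule, for bounded $h$, the conditional mean of $h(\eta_1^k)$ given $(X_{\le0},s_1^k)$ is

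$$\hat h(X_{\le0},s_1^k)=\frac{\int h(s_1^k-y)\,p(s_1^k-y)\,\mu_k(dy\mid X_{\le0})}{\int p(s_1^k-y)\,\mu_k(dy\mid X_{\le0})}.\tag{5}$$

Let $\mathcal Q$ be the set of stationary laws $Q$ of two-sided sequences $(e,\zeta,w,r)$ with the following properties. The derived sequences $v,\xi,\eta,X,X',s,s'$ are defined by the same formulas as above.

- **(a)** $(e,\zeta,w)$ has its true law.
- **(b)** $\zeta$ is independent of $(e,r)$.
- **(c)** For all $k$ and all bounded continuous $h$,
$$E_Q\big[h(\eta_1^k)\mid X_{\le0},X'_{\le0},s_1^k,{s'}_1^k\big]=\hat h(X_{\le0},s_1^k).$$

Property (c) says that the reports carry no additional information about the fresh values of $\eta$.

**Lemma 2.** *The set $\mathcal Q$ is weakly closed. For every attack, almost surely, every weak limit point of the empirical laws of $(e,\zeta,w,r)$ belongs to $\mathcal Q$.*

*Proof.* By the monotone class theorem, (c) is equivalent to countably many identities

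$$E_Q[\phi\cdot(h-\hat h)]=0.\tag{6}$$

Here $h$ and $\phi$ are continuous and bounded by one, and $\phi$ depends on finitely many of the conditioning variables in (c).

The function $\hat h$ is a bounded Borel function of $(e,\zeta,w)$. For each rational $\varepsilon>0$, choose a bounded continuous function $h_\varepsilon$ of finitely many coordinates of $(e,\zeta,w)$ with $E|\hat h-h_\varepsilon|\le\varepsilon$. This error is the same under every $Q$ satisfying (a), so (6) passes to weak limits of such laws. Stationarity, (a) and (b) also pass to weak limits. Thus $\mathcal Q$ is closed.

Now fix an attack. Limit points of empirical laws are stationary, and they satisfy (a) by the ergodic theorem.

Given $(e,w,R)$, the values of a bounded function on successive $k$-blocks of $(e,r,\zeta)$ are $k$-dependent. By the strong law, integrating out $\zeta$ changes their time average by $o(1)$. Applying this to a countable determining family of continuous functions gives (b).

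For (c), let $\mathcal F_t=\sigma(R,X_{\le t},\eta_{\le t})$. For $t$ large, let $\phi_t$ be $\phi$ evaluated on the sequences shifted by $t$, and set

$$Y_t=\phi_t\cdot\big(h(\eta_{t+1}^{t+k})-\hat h(X_{\le t},s_{t+1}^{t+k})\big).$$

By (1), $\phi_t$ is measurable with respect to $\mathcal F_t\vee\sigma(s_{t+1}^{t+k})$. The pair $(R,\eta_{\le t})$ is independent of $(X,\eta_{>t})$, so the second factor has zero conditional mean given this σ-field. Therefore $E[Y_t\mid\mathcal F_t]=0$. Also, $Y_t$ is $\mathcal F_{t+k}$-measurable.

Along each residue class modulo $k$, the $Y_t$ are thus bounded martingale differences, and their time average tends to zero almost surely. By the ergodic theorem, replacing $\hat h$ with $h_\varepsilon$ changes this average by at most $\varepsilon+o(1)$. Every limit point $Q$ therefore satisfies $|E_Q[\phi\cdot(h-h_\varepsilon)]|\le\varepsilon$. By (a), the left side of (6) is at most $2\varepsilon$ in absolute value. Let $\varepsilon\to0$. ∎

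**Lemma 3.** *Let $Q\in\mathcal Q$, and suppose that $(e,r)$ and $(e,w)$ have the same law under $Q$. Then $E_Q\|v_0\|^2\le D(w)$.*

*Proof.* By (a) and (b), the triples $(e,\zeta,r)$ and $(e,\zeta,w)$ have the same law. Hence so do $(\eta,X')$ and $(\eta,X)$. Put

$$Z=\hat h(X_{\le0},s_1^k),\qquad Z'=\hat h(X'_{\le0},{s'}_1^k).$$

Then $Z$ and $Z'$ have the same law, and

$$Z'=E_Q[h(\eta_1^k)\mid X'_{\le0},{s'}_1^k]=E_Q[Z\mid X'_{\le0},{s'}_1^k],$$

where the second equality follows from (c). Therefore

$$E_Q(Z-Z')^2=E_QZ^2-E_QZ'^2=0 .$$

Letting $h$ range over a countable determining family, we find that the two posterior laws of $\eta_1^k$ given by (5) coincide almost surely.

Multiply each posterior by $1/p$ and normalize it to mass one. The first becomes the image of $\mu_k(\cdot\mid X_{\le0})$ under $y\mapsto s_1^k-y$. The second becomes the image of $\mu_k(\cdot\mid X'_{\le0})$ under $y\mapsto {s'}_1^k-y$. Consequently,

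$$\mu_k(\cdot\mid X'_{\le0})=\mu_k(\cdot\mid X_{\le0})+v_1^k\qquad Q\text{-a.s., for every }k.\tag{7}$$

Fix $l$ and let $N>l$. Apply (7) with the time origin moved to $-N$ and with $k=N+l$. For every vector $\vartheta$, we get

$$E_Q\big[\exp(i\vartheta\cdot {X'}_{-l}^{\,l})\mid X'_{\le-N}\big]=\exp(i\vartheta\cdot v_{-l}^l)\;E_Q\big[\exp(i\vartheta\cdot X_{-l}^l)\mid X_{\le-N}\big].$$

Let $\lambda',m',\kappa'$ be the same Borel functions of $r$ as $\lambda,m,\kappa$ are of $w$. Lemma 1(ii) applies both to $X=w+\xi$ and to $X'=r+\xi$. Let $N\to\infty$, using reverse martingale convergence for all $l$ and all rational $\vartheta$. With $\gamma$ the law of $\xi$, we obtain

$$\lambda'*\gamma=(\lambda*\gamma)+v .$$

Gaussian characteristic functions do not vanish, so $\lambda'=\lambda+v$. This means that $\kappa'=\kappa$ and $v=m'-m$. The law of $(\kappa,m,m')$ is therefore admissible in (2), which proves the bound. ∎

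*Proof of Theorem 1.* Fix an outcome on which the tests are passed and on which the conclusions of Lemma 2 and of the ergodic theorem hold. The empirical laws are tight. Choose a sequence of times along which the distortion approaches its upper limit and the empirical laws converge, say to $Q$. By Lemma 2 and Test 2, Lemma 3 applies to $Q$.

Now use

$$\|v_t\|^2=2\|r_t\|^2+2\|w_t\|^2-\|r_t+w_t\|^2.\tag{8}$$

The averages of the first two terms each tend to $2\sigma_w^2$. The integral of a nonnegative continuous function is weakly lower semicontinuous. So the distortion power is at most

$$4\sigma_w^2-E_Q\|r_0+w_0\|^2=E_Q\|v_0\|^2\le D(w).\qquad∎$$

**Remark.** The reporting error $d_t=z_t-x_t$ satisfies $d_t=Ad_{t-1}+v_t$. If $A$ is Schur stable and $D(w)=0$, sensors that pass therefore report the state with an error of zero power, as in [1].

## VI. Active Defense Under Stationary Disturbances: A Matching Attack

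A sensor that had listened since time $-\infty$ would know $\lambda$ exactly, and could replace $m$ by $m'$. The next lemma shows that a sensor starting at time one can produce the same time averages.

**Lemma 4.** *Suppose that $(e,w)$ is ergodic. Let $(e,w,\tilde v)$ be a stationary process such that*

- *the whole sequence $\tilde v$ is conditionally independent of $(e,w)$ given $s_{\le0}$, and*
- *$(e,w+\tilde v)$ has the law of $(e,w)$.*

*Then some attack almost surely passes Tests 1 and 2 and satisfies $\frac1T\sum_{t\le T}\|v_t\|^2\to E\|\tilde v_0\|^2$.*

*Proof.* We may write $\tilde v=\Phi(s_{\le0},U)$, where $U$ is uniform and independent of $(e,w)$. The sensors draw i.i.d. uniform variables $U_t$.

The second hypothesis gives $E\|\tilde v_0\|^2<\infty$. By martingale convergence in $L^2$, there are integers $1\le N_1<N_2<\cdots$ and Borel maps $\Phi_L$ such that

$$\Delta_t^L:=\big\|\Phi(s_{\le t},U_t)_1^L-\Phi_L(s_{t-N_L+1}^t,U_t)\big\|^2\quad\text{satisfies}\quad E\Delta_t^L\le4^{-L}.$$

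Let $G=\|w_0+\tilde v_0\|^2$. Since $EG<\infty$, the series $\sum_tt^{-2}E(G\wedge t)^2$ converges. We can therefore choose positive integers $\ell(t)$, for $t\ge N_1$, that are nondecreasing and tend to infinity so slowly that $N_{\ell(t)}\le t$ and

$$\sum_t\frac{\ell(t)}{t^2}\big(1+E(G\wedge t)^2\big)<\infty.\tag{9}$$

Put $t_1=N_1$ and $t_{j+1}=t_j+\ell(t_j)$. By (9) and monotonicity, $\ell(t)=o(t)$, so $t_{j+1}/t_j\to1$.

On the block $(t_j,t_{j+1}]$, of length $L=\ell(t_j)$, let the attack $v$ equal $\Phi_L(s_{t_j-N_L+1}^{t_j},U_{t_j})$. This has the form (1). On the same block, let an ideal sequence $v^\circ$ equal $\Phi(s_{\le t_j},U_{t_j})_1^L$. Set both to zero up to time $t_1$.

*Step 1: $v-v^\circ$ has zero power.* Let $M_L=\sup_T\frac1T\sum_{t=1}^T\Delta_t^L$. By the maximal ergodic inequality, $M_L$ is almost surely finite and $P(M_L>2^{-L})\le2^{-L}$. Hence $\sum_LM_L<\infty$ almost surely.

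The blocks of length $L$ contribute at most $M_L$ to $\frac1T\sum_{t\le T}\|v_t-v_t^\circ\|^2$. There are finitely many such blocks, so their contribution also tends to zero. Dominated convergence in $L$ proves the claim.

*Step 2: the empirical laws of $(e,w,v^\circ)$ converge to the law of $(e,w,\tilde v)$.* Let $f$ be a bounded continuous function of a finite window, and put $\bar f(e,w)=E[f(e,w,\tilde v)\mid e,w]$. Suppose the window, shifted by $t$, lies inside one block. Stationarity of $(e,w,\tilde v)$ then gives

$$E\big[f(S^t(e,w,v^\circ))\mid e,w\big]=\bar f(S^t(e,w)).$$

The remaining times have density zero and can be discarded.

Given $(e,w)$, the sums over different blocks are independent, and the $j$th has variance at most $\|f\|_\infty^2\ell(t_j)^2$. By (9), $\sum_j\ell(t_j)^2/t_{j+1}^2<\infty$. Kolmogorov's strong law and the ergodic theorem for $\bar f$ show that the time average converges to $E\bar f$ along the $t_j$, and hence along all times. Apply this to a countable convergence-determining family.

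*Step 3: the powers converge.* For $t>t_1$, the variable $G_t=\|w_t+v_t^\circ\|^2$ has the law of $G$. By Borel–Cantelli, $G_t=G_t\wedge t$ for all large $t$.

Given $(e,w)$, the conditional mean of $G_t\wedge t$ is at most $\bar G(S^t(e,w))$, where $\bar G=E[G\mid e,w]$. The sum of $G_t\wedge t$ over the $j$th block has expected conditional variance at most

$$\ell(t_j)\sum_{t_j<t\le t_{j+1}}E(G\wedge t)^2 .$$

By (9), the argument of Step 2 yields $\limsup\frac1T\sum_{t\le T} G_t\le EG=\sigma_w^2$. The matching lower bound follows from the weak convergence in Step 2.

Thus $\|w_t+v_t^\circ\|^2$ and $\|w_t\|^2$ are uniformly integrable under the empirical laws. So is $\|v_t^\circ\|^2$, whose average therefore tends to $E\|\tilde v_0\|^2$. Finally, a perturbation of zero power changes neither the limiting empirical law nor these powers. By Step 1, all the conclusions hold for $v$. ∎

**Theorem 2.** *Let the watermark be a K-process, each of whose finite-dimensional characteristic functions is nonzero on a dense set. Then some attack almost surely passes Tests 1 and 2 with distortion power exactly $D(w)$.*

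*Proof.* The pair $(e,w)$ is ergodic, because $e$ is mixing. Take a law attaining (2). Draw $m'$ from its conditional law given $(\kappa,m)$, using fresh randomness, and put $\tilde v=m'-m$. The process $(e,w,\tilde v)$ is stationary.

Given $(\kappa,m,m')$, the disturbance has law $\kappa+m$, so $w+\tilde v$ has law $\kappa+m'$. Since $(\kappa,m')$ is distributed as $(\kappa,m)$, averaging shows that $w+\tilde v$ has the law of $w$. It is also independent of $e$.

By Lemma 1(i) with $\xi=e$, the pair $(\kappa,m)$ is a function of $s_{\le0}$. Both hypotheses of Lemma 4 therefore hold. ∎

Together with (3), the two theorems give the following characterization.

**Corollary.** *For a white Gaussian watermark of any strength, $D(w)$ is the largest distortion power that can pass Tests 1 and 2. The zero-distortion guarantee holds if and only if $m$ is almost surely a function of $\kappa$.*

**Remark.** Every stationary Gaussian process with a spectral density is a moving average of an i.i.d. sequence, and so satisfies the hypothesis of Theorem 2. Under our tests, therefore, no shaping of such a watermark improves on the asymptotic guarantee of a white one. The spectral matching in [1] serves its particular tests and is not needed for security itself.

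**Example 1 (K-processes).** If $w$ is a K-process, then $m=0$ and $D(w)=0$. This covers fractional Gaussian noise, band-limited Gaussian noise with a spectral density, and every other centered, square-integrable stationary function of an i.i.d. sequence.

It also covers the recursion $w_{t+1}=2w_t^2-1$ under its arcsine law. Indeed, that process can be written as $w_t=\cos(2\pi\sum_{i\ge1}2^{-i}b_{t+i})$, with independent fair bits $b_t$.

**Example 2 (an additive zero-entropy component).** Let $w=y+c$, where $y$ is a K-process, $c$ is ergodic with zero entropy, and the two are independent and centered. By (E1) and (E2), $m=c$ and $\kappa$ is constant. If $-c$ has the law of $c$, the choice $m'=-m$ attains the upper bound in (3), so $D(w)=4E\|c_0\|^2$.

A Gaussian process with singular spectrum has zero entropy [16]. Hence, for a scalar ergodic Gaussian disturbance, $D(w)$ is four times the mass of the singular part of its spectral measure.

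**Example 3 (hum).** Let $c_t=\cos(\nu t+\theta)$, where $\theta$ is uniform on the circle and $\nu/\pi$ is irrational. Let $y$ be i.i.d. standard normal and independent of $\theta$, and put

$$w_t=a\,c_t+(1+\beta c_t)\,y_t,\qquad|\beta|<1 .$$

By (E1) and (E2), $\lambda=\operatorname{Law}(w\mid\theta)$, so $m=ac$. The shape $\kappa$ records the standard deviations $1+\beta c_t$, which determine $c$ when $\beta\ne0$. Therefore

$$D(w)=\begin{cases}2a^2,&\beta=0,\\0,&\beta\ne0.\end{cases}$$

When $a\neq0$, the sensor learns the hum in both cases. In the second it cannot shift the phase, because it would have to rescale the noise as well.

## VII. Extension to General Watermarks: The Price of Security

When $D(w)>0$, the actuator may turn to a watermark outside the class of Theorem 2, such as a copy of the whole disturbance process. We now show that, in the worst case, nothing cheaper is of any use. Say that an attack *succeeds* if it passes Tests 1 and 2 with positive distortion power.

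We use a theorem of Rudolph [17]. There is a mixing, zero-entropy automorphism $\tau$ of a nonatomic standard probability space $(\Omega,P_0)$ with *minimal self-joinings*. This means that every $\tau\times\tau$-invariant coupling of $P_0$ with itself is a mixture of $P_0\times P_0$ and the laws of $(\omega,\tau^k\omega)$, $k\in\mathbb Z$.

**Theorem 3.** *Let $n=1$.*

*(i) If $w$ is weakly mixing and $e$ is an independent copy of $w$, then every attack succeeds with probability at most $1/2$.*

*(ii) For each $\delta\in(0,1)$, there is a mixing disturbance with $\sigma_w^2=1$ and the following property. Against every stationary ergodic watermark with $\sigma_e^2\le1-\delta$, some attack succeeds with probability one and has distortion power $2$.*

*Proof.* (i) Write $\langle a,b\rangle_T=\frac1T\sum_{t\le T}a_tb_t$. By weak mixing, $(e,w)$ is ergodic, so $\langle w,w\rangle_T\to\sigma_w^2$ and $\langle w,e\rangle_T\to0$. The tests give $\langle r,r\rangle_T\to\sigma_w^2$ and $\langle r,e\rangle_T\to0$. Up to a null set, success therefore implies the event

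$$\mathcal A=\big\{\langle v,v\rangle_T+2\langle v,w\rangle_T\to0,\quad\langle v,e\rangle_T\to0,\quad\limsup\langle v,v\rangle_T>0\big\}.$$

Exchanging $e$ and $w$ preserves the probability law. It also preserves $s$, and hence $v$. So the event $\mathcal A'$ obtained by this exchange has the same probability as $\mathcal A$. On $\mathcal A'$ we have $\langle v,w\rangle_T\to0$, which is incompatible with $\mathcal A$. Thus $P(\mathcal A)\le1/2$.

(ii) Put $\rho=\delta/2$. We first construct a real $F\in L^2(P_0)$, of mean zero and norm one, such that

$$|E[F\cdot (F\circ\tau^k)]|\le\rho\qquad\text{for all }k\ne0.\tag{10}$$

Take a real mean-zero function of maximal spectral type. Its spectral measure $\sigma_0$ is symmetric, and has full support on the circle because $\tau$ is aperiodic [18]. Consider the probability measures $\chi\sigma_0$, with $\chi$ bounded, even and nonnegative. They form a convex set.

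By the spectral theorem, each of them is the spectral measure of a real mean-zero function. By mixing, its Fourier coefficients tend to zero. By full support, normalized Lebesgue measure lies in the weak closure of this set.

We can therefore choose successively members $\sigma_1,\sigma_2,\dots$ and integers $0=K_0<K_1<\cdots$ such that $|\hat\sigma_j(k)|\le\rho/2$ for every $k\ne0$ outside the range $K_{j-1}<|k|\le K_j$. The average of the first $N\ge2/\rho$ of them has coefficients at most $\rho/2+1/N\le\rho$ in modulus at all $k\neq0$. This gives (10).

Let $w_t=F(\tau^t\omega)$, and let $e$ be any watermark as in the statement. Denote by $\pi_s$ the conditional law of $\omega$ given the two-sided sequence $s$. Draw $\omega'$ from $\pi_s$ using fresh randomness. The law of $(\omega,\omega')$ is an invariant coupling.

Put $q=P(\omega'=\omega)$. Minimal self-joinings, (10), and comparison with the best linear estimate of $w_0$ from $s_0$ give

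$$q+\rho(1-q)\ \ge\ E[F(\omega)F(\omega')]=E\big[E[w_0\mid s]^2\big]\ \ge\ \frac1{1+\sigma_e^2}\ \ge\ \frac1{2-\delta}\ >\ \frac{1+\rho}2 .$$

Hence $q>1/2$.

The function $\pi_s(\{\omega\})$ is invariant on the ergodic system $(e,\omega)$, so it equals its mean $q$ almost surely. Thus $\pi_s$-almost every point is an atom of mass greater than $1/2$. It follows that $\pi_s$ is a point mass, so $w$ is a function of $s$. Since $w$ has zero entropy, (E3) gives

$$\sigma(w)\subset\mathcal P(s)\subset\sigma(s_{\le0}).$$

Let $w''$ be a copy of $w$ independent of $(e,w)$. Lemma 4 applies to $\tilde v=w''-w$, and $E\tilde v_0^2=2$. ∎

**Remark.** For a given disturbance, take the infimum of $\sigma_e^2/\sigma_w^2$ over the stationary ergodic watermarks against which no attack succeeds with probability one. By Theorem 1, this ratio is zero whenever $D(w)=0$. By Theorem 3, its supremum over scalar weakly mixing disturbances is exactly one. In this sense the factor √2 of [1] is the worst-case price, and zero-entropy disturbances force it.

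## VIII. Statistical Tests for Active Defense

Test 2 involves countably many averages. Finitely many, with a positive tolerance, already come within any prescribed margin of $D(w)$. Say that a record is *$J$-acceptable at time $T$* if the averages of $\|r_t\|^2$ and of $f_1,\dots,f_J$ up to time $T$ are within $1/J$ of their nominal values. Honest records are almost surely $J$-acceptable at all large times.

**Theorem 4.** *Let the watermark be white Gaussian, and let $\varepsilon>0$. There is a $J$, depending on $\varepsilon$, $\Sigma$ and the law of $w$ but not on the attack, with the following property. For every attack, almost surely, at all sufficiently large times $T$ at which the record is $J$-acceptable,*

$$\frac1T\sum_{t=1}^T\|v_t\|^2\le D(w)+\varepsilon .$$

*Proof.* Let $\mathcal Q_J$ consist of those $Q\in\mathcal Q$ for which $E_Q\|r_0\|^2\le\sigma_w^2+1/J$ and the means of $f_1,\dots,f_J$ are within $1/J$ of their nominal values. These sets are tight and closed, hence compact, and they decrease with $J$. On their intersection, Lemma 3 and (8) give

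$$E_Q\|r_0+w_0\|^2\ge4\sigma_w^2-D(w).$$

The left side is lower semicontinuous in $Q$. By compactness, there is a $J>4/\varepsilon$ such that it exceeds $4\sigma_w^2-D(w)-\varepsilon/2$ throughout $\mathcal Q_J$.

Suppose that the stated bound failed at infinitely many $J$-acceptable times. The empirical laws at these times are tight, so by Lemma 2 a subsequence converges to some $Q\in\mathcal Q_J$. By (8), the upper limit of the distortion along this subsequence is at most

$$4\sigma_w^2+\frac2J-E_Q\|r_0+w_0\|^2<D(w)+\varepsilon .$$

This is a contradiction. ∎

## IX. Conclusion

For a fully observed and fully actuated linear plant, a white Gaussian watermark and time-average tests leave causal sensors one freedom. They can move the zero-entropy mean of the disturbance, to the extent that the conditional shape of the disturbance does not reveal it. The largest power of such a move is $D(w)$.

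Two limitations should be noted. The attacks of Theorems 2 and 3 are shown to pass time-average tests; we make no claim about detectors that react to anomalies of zero power or vanishing frequency. Also, Theorem 4 gives no bound on $J$ or on the detection delay. Such bounds under quantitative mixing assumptions would be the next step towards practical use.

## Addendum

**Notation.**

- $y_a^b=(y_a,\dots,y_b)$ and $y_{\le t}=(\dots,y_{t-1},y_t)$. The left shift is $S$.
- $\mu+v$ is the translate of a measure $\mu$ by $v$, and $*$ denotes convolution.
- The empirical laws of a sequence $y$ are $\frac1T\sum_{t=1}^T\delta_{S^ty}$, with one-sided sequences padded by zeros. Weak convergence refers to the product topology.
- $H$ and $I$ denote entropy and mutual information. Relations between σ-fields hold modulo null sets.
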